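\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}[1]{\mathbb{E}\{#1\}}
\newcommand{\Var}[1]{\operatorname{Var}\{#1\}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}\sloppy

\begin{frontmatter}
\title{A Short Derivation of the Null Distribution of Mardia's Kurtosis
for Dependent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mardia's kurtosis can serve to test the normality of a colored vector process,
provided that its null mean, variance and limit law are known. ElBouch, Michel
and Comon obtained them through Gaussian moments of order up to 16. We give a
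short and complete proof, under the same condition of square summable
covariances. An exact identity expresses the statistic through two averages of
Hermite polynomials, so that the mean and the variance each reduce to one
covariance. Asymptotic normality follows from the central limit theorem for
independent variables, by a coupling. The result takes the form of trace
formulas valid in every dimension. They confirm the known scalar and
time-embedding expressions, and correct the general bivariate ones.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec-intro}

Fourth order statistics offer an inexpensive way to detect that a signal is not
Gaussian. When the signal is recorded by several sensors, however, the samples
are correlated both across sensors and over time, and thresholds designed for
independent samples no longer give the intended false alarm rate.

To fix notation, let $\bs{x}(n)\in\mathbb{R}^p$, $n\in\mathbb{Z}$, be a
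zero-mean stationary process, and put
\[
\bs{S}(\tau)=\E{\bs{x}(n)\bs{x}(n-\tau)^T},\qquad \bs{S}=\bs{S}(0),
\]
where $\bs{S}$ is invertible. The null hypothesis $H_0$ is that the process is
Gaussian. Setting the threshold of a kurtosis test amounts to the following.
\begin{quote}
\textbf{Problem:} Under $H_0$, find the limit law of the multivariate kurtosis
of $\bs{x}(1),\dots,\bs{x}(N)$, together with its mean and variance up to
$o(1/N)$.
\end{quote}

For i.i.d.\ samples the answer is due to Mardia \cite{Mard70}. Exact moments are
then available, because the statistic is independent of the sample covariance
(see \cite{NakaHO26}). For scalar colored processes, the limit law goes back to
Lomnicki \cite{Lomn61} and Gasser \cite{Gass75}; see also Lobato and Velasco
\cite{LobaV04}. The multivariate colored case was treated by ElBouch, Michel and
Comon \cite{ElboMC21}, with applications in \cite{ElboMC22a,ElboMC22b}. They
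expand the inverse sample covariance to second order. This leaves four families
of moments to evaluate for the mean and ten for the variance, of order up to 16,
and closed forms are reported for $p\le2$.

A second route to the limit law is standard. To first order, the kurtosis is an
average of Hermite polynomials of degree 4; see \cite{Henz94,Klar02,AmenFS21}
for i.i.d.\ vectors and \cite{BontM05} for scalar time series. One may then
invoke the Breuer--Major theorem \cite{BreuM83} in its vector form
\cite{Arco94}. But that theorem contains the main difficulty, and is usually
proved by counting diagrams or by Malliavin calculus \cite{NourPP11}. Moreover,
a limit law yields neither the bias of order $1/N$ nor the convergence of the
variance.

\smallskip
\textbf{Contribution.}
We prove the whole result of \cite{ElboMC21}, for every $p$, by two elementary
arguments. The first is an exact identity (Lemma~\ref{lem-exact}), which carries
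out the cancellations before any expectation is taken. The only count that
remains is a split of 24 permutations into 8 and 16. The second is a coupling of
the sample with independent blocks, controlled by a simple matrix inequality
(Lemma~\ref{lem-sqrt}). It replaces the Breuer--Major theorem by the central
limit theorem for i.i.d.\ variables. No result of the papers above is assumed,
and all remainders are bounded in mean square, as statements on moments require.

\medskip
The theorem is stated in Section~\ref{sec-kurt}, and four lemmas are collected
in Section~\ref{sec-tools}. The mean, the variance and the limit law are derived
in Sections~\ref{sec-mean}--\ref{sec-clt}. Sections
\ref{sec-scalar}--\ref{sec-embed} specialize the result to scalar, bivariate and
time-embedded processes, and compare it with \cite{ElboMC21}. One polynomial
expansion, needed only for this comparison, is left to the appendix.

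\section{Mardia's kurtosis for colored processes}\label{sec-kurt}

As in \cite{ElboMC21}, the test variable is
\begin{equation}\label{eq-B}
\hat B_p(N)=\frac1N\sum_{n=1}^N\big(\bs{x}(n)^T\hat{\bs{S}}^{-1}\bs{x}(n)\big)^2,
\qquad
\hat{\bs{S}}=\frac1N\sum_{n=1}^N\bs{x}(n)\bs{x}(n)^T,
\end{equation}
and the time dependence is subject to a single condition.

\begin{assumption}[Mixing]\label{ass-mix}
For all $a,b\in\{1,\dots,p\}$, $\sum_{\tau\ge0}|S_{ab}(\tau)|^2<\infty$.
\end{assumption}

Let $\bs{R}(\tau)=\bs{S}^{-1/2}\bs{S}(\tau)\bs{S}^{-1/2}$, and define three
polynomials on $p\times p$ matrices:
\begin{align*}
\phi(\bs{A})&=(\tr\bs{A})^2+2\tr(\bs{A}^2),\\
f(\bs{R})&=(\tr\bs{R})^2+\tr(\bs{R}^2)+\tr(\bs{R}\bs{R}^T),\\
g(\bs{R})&=\phi(\bs{R}\bs{R}^T).
\end{align*}
Each is invariant under transposition and equals $p(p+2)$ at the identity.

\begin{theorem}\label{th-main}
Under $H_0$ and Assumption~\ref{ass-mix}, $\hat{\bs{S}}$ is almost surely
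invertible for $N$ large enough, and
\begin{equation}\label{eq-mean}
\boxed{\E{\hat B_p}=p(p+2)\Big(1-\frac2N\Big)
-\frac4{N^2}\sum_{\tau=1}^{N-1}(N-\tau)f(\bs{R}(\tau))+o\Big(\frac1N\Big)}
\end{equation}
\begin{equation}\label{eq-var}
\boxed{\Var{\hat B_p}=\frac{8p(p+2)}N
+\frac{16}{N^2}\sum_{\tau=1}^{N-1}(N-\tau)g(\bs{R}(\tau))+o\Big(\frac1N\Big)}
\end{equation}
Furthermore, $(\hat B_p-\E{\hat B_p})/\Var{\hat B_p}^{1/2}$ converges in law to
$\mathcal N(0,1)$. This remains true if the mean and variance are replaced by
\eqref{eq-mean} and \eqref{eq-var} without their error terms.
\end{theorem}

For i.i.d.\ samples both sums vanish, and Mardia's values are recovered up to
$o(1/N)$.

\section{Statistical and algebraic tools}\label{sec-tools}

The four lemmas below play the following roles:\\
\indent -- Lemma~\ref{lem-orth} recalls the covariances of Hermite polynomials.\\
\indent -- Lemma~\ref{lem-exact} writes $\hat B_p$ exactly in terms of these
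polynomials.\\
\indent -- Lemma~\ref{lem-rem} removes the matrix inverse from that identity.\\
\indent -- Lemma~\ref{lem-sqrt} is the inequality behind the coupling.

\subsection{Notation}

The statistic \eqref{eq-B} is unchanged if $\bs{x}(n)$ is replaced by
$\bs{S}^{-1/2}\bs{x}(n)$. Until the end of Section~\ref{sec-clt} we therefore
take $\bs{S}=\bs{I}$, so that $\bs{S}(\tau)=\bs{R}(\tau)$. The Euclidean
(Frobenius) norm of a vector, matrix or array is written $\|\cdot\|$. Since
$\bs{R}(-\tau)=\bs{R}(\tau)^T$, Assumption~\ref{ass-mix} reads
\[
\Omega=\sum_{\tau\in\mathbb Z}\|\bs{R}(\tau)\|^2<\infty .
\]
The letter $C$ denotes constants that depend only on $p$ and $\Omega$.

The Hermite polynomial $H_{a_1\dots a_k}(\bs{x})$ is the derivative
$\partial_{t_{a_1}}\!\cdots\partial_{t_{a_k}}$ of
$\exp(\bs{t}^T\bs{x}-\|\bs{t}\|^2/2)$ at $\bs{t}=0$. We need
\[
H_{ab}(\bs{x})=x_ax_b-\delta_{ab},\qquad
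H_{abcd}(\bs{x})=x_ax_bx_cx_d-[6]\,\delta_{ab}x_cx_d+[3]\,\delta_{ab}\delta_{cd},
\]
where McCullagh's bracket $[m]$ stands for the sum of the $m$ distinct terms of
the indicated type \cite{Mccu87}. Their sample averages are
\[
\bs{\Delta}=\hat{\bs{S}}-\bs{I},\qquad
W_{abcd}=\frac1N\sum_{n=1}^NH_{abcd}(\bs{x}(n)).
\]
The array $W$ defines a symmetric bilinear form
$W(\bs{A},\bs{B})=\sum W_{abcd}A_{ab}B_{cd}$. The leading term of the statistic
will be
\[
T_N=W(\bs{I},\bs{I})=\frac1N\sum_{n=1}^Nh(\bs{x}(n)),\qquad
h=\sum_{a,b}H_{aabb}.
\]

\subsection{Lemmas}

The first lemma is classical (see e.g.\ \cite[ch.~3]{Jans97}).

\begin{lemma}\label{lem-orth}
Let $\bs{u},\bs{v}$ be jointly Gaussian, each of law $\mathcal N_p(0,\bs{I})$,
and let $\bs{R}=\E{\bs{u}\bs{v}^T}$. Then
$\E{H_{a_1\dots a_k}(\bs{u})H_{b_1\dots b_l}(\bs{v})}$ is zero if $k\ne l$. If
$k=l$, it equals $\sum_\pi\prod_iR_{a_ib_{\pi(i)}}$, where $\pi$ runs over the
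permutations of $\{1,\dots,k\}$.
\end{lemma}

\begin{proof}
Differentiate at $\bs{s}=\bs{t}=0$ the identity
\[
\E{e^{\bs{s}^T\bs{u}-\|\bs{s}\|^2/2}\,e^{\bs{t}^T\bs{v}-\|\bs{t}\|^2/2}}
=e^{\bs{s}^T\bs{R}\bs{t}}.\qedhere
\]
\end{proof}

In particular, $W$ and $\bs{\Delta}$ have zero mean and are uncorrelated with
each other. Also, the entries of $\bs{R}$ lie in $[-1,1]$, so a product of two
or four of them is at most $\|\bs{R}\|^2$ in modulus. Hence
\begin{equation}\label{eq-L2}
\E{\|\bs{\Delta}\|^2+\|W\|^2}\le\frac C{N^2}\sum_{n,m=1}^N\|\bs{R}(n-m)\|^2
\le\frac{C\,\Omega}N .
\end{equation}

\begin{lemma}\label{lem-exact}
Whenever $\hat{\bs{G}}=\hat{\bs{S}}^{-1}$ exists,
\begin{equation}\label{eq-exact}
\hat B_p=p(p+2)+W(\hat{\bs{G}},\hat{\bs{G}})-\phi(\hat{\bs{G}}\bs{\Delta}).
\end{equation}
\end{lemma}

\begin{proof}
Average the expression of $H_{abcd}$ over the sample, and use
$[3]\Delta_{ab}\Delta_{cd}=[3]\hat S_{ab}\hat S_{cd}-[6]\delta_{ab}\hat S_{cd}
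+[3]\delta_{ab}\delta_{cd}$. This gives
\[
\frac1N\sum_{n=1}^Nx_a(n)x_b(n)x_c(n)x_d(n)
=[3]\hat S_{ab}\hat S_{cd}+W_{abcd}-[3]\Delta_{ab}\Delta_{cd}.
\]
Multiply by $\hat G_{ab}\hat G_{cd}$ and sum over all indices. The left side
becomes $\hat B_p$. For symmetric $\bs{A}$, the term $[3]A_{ab}A_{cd}$ becomes
$\phi(\hat{\bs{G}}\bs{A})$, and $\phi(\hat{\bs{G}}\hat{\bs{S}})=p(p+2)$.
\end{proof}

\begin{lemma}\label{lem-rem}
For $N$ large enough, $\hat{\bs{S}}$ is almost surely invertible, and
\begin{align}
\hat B_p&=p(p+2)+T_N+r_1,\label{eq-r1}\\
\hat B_p&=p(p+2)+T_N-2W(\bs{I},\bs{\Delta})-\phi(\bs{\Delta})+r_2,\label{eq-r2}
\end{align}
with $\|r_1\|_{L^2}=O(N^{-5/6})$ and $\|r_2\|_{L^2}=O(N^{-7/6})$.
\end{lemma}

\begin{proof}
Let $N\ge8$, and let $\mathcal A$ be the event $\|\bs{\Delta}\|\le N^{-1/3}$.

\emph{On $\mathcal A$.} The eigenvalues of $\hat{\bs{S}}$ are at least $1/2$.
Thus $\bs{D}=\hat{\bs{G}}\bs{\Delta}=\bs{I}-\hat{\bs{G}}$ satisfies
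$\|\bs{D}\|\le2\|\bs{\Delta}\|$ and
$\|\bs{\Delta}-\bs{D}\|=\|\bs{D}\bs{\Delta}\|\le2\|\bs{\Delta}\|^2$. By
\eqref{eq-exact},
\begin{align*}
r_1&=W(\bs{D},\bs{D})-2W(\bs{I},\bs{D})-\phi(\bs{D}),\\
r_2&=W(\bs{D},\bs{D})+2W(\bs{I},\bs{\Delta}-\bs{D})+\phi(\bs{\Delta})-\phi(\bs{D}).
\end{align*}
As $\phi$ is a quadratic form, we get
$|r_k|\le CN^{-k/3}(\|W\|+\|\bs{\Delta}\|)$ for $k=1,2$. By \eqref{eq-L2},
$\|r_k\mathbf 1_{\mathcal A}\|_{L^2}$ has the announced order.

\emph{Probability of $\mathcal A^c$.} Write the sample as a linear image of a
standard Gaussian vector $\bs{\xi}$. Then $\sqrt N\Delta_{ab}$ is a centered
quadratic form in $\bs{\xi}$. After diagonalization it has the law of
$\sum_i\lambda_i(\xi_i^2-1)$, and its variance $2\sum_i\lambda_i^2$ is bounded
by \eqref{eq-L2}. Choose $\theta>0$, independent of $N,a,b$, with
$\theta^2\sum_i\lambda_i^2\le1/16$. For $|\lambda|\le1/4$ we have
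$\E{e^{\lambda(\xi_i^2-1)}}=e^{-\lambda}(1-2\lambda)^{-1/2}\le e^{2\lambda^2}$,
so that $\E{e^{\pm\theta\sqrt N\Delta_{ab}}}\le e^{1/8}$. On $\mathcal A^c$,
some $|\Delta_{ab}|$ exceeds $N^{-1/3}/p$, and Markov's inequality yields
\[
\mathbb P(\mathcal A^c)\le C\exp(-\theta N^{1/6}/p).
\]
In particular $\mathbb P(\mathcal A)>0$ for large $N$. Then $\det\hat{\bs{S}}$
is a nonzero polynomial in $\bs{\xi}$, and vanishes with probability zero.

\emph{On $\mathcal A^c$.} The nonnegative numbers
$\bs{x}(n)^T\hat{\bs{G}}\bs{x}(n)$ add up to $Np$, hence
$0\le\hat B_p\le Np^2$. The entries of $W$ and $\bs{\Delta}$ are bounded in
$L^8$, by the triangle inequality and stationarity. So \eqref{eq-r1} and
\eqref{eq-r2} show that $\|r_k\|_{L^4}=O(N)$. Therefore
$\|r_k\mathbf 1_{\mathcal A^c}\|_{L^2}\le
\|r_k\|_{L^4}\,\mathbb P(\mathcal A^c)^{1/4}$ decays faster than any power of
$N$.
\end{proof}

The last lemma is a relative of the inequalities of Powers--St{\o}rmer
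\cite{PoweS70} and Araki--Yamagami \cite{ArakY81}, and uses the argument with
two eigenbases that is familiar in that context.

\begin{lemma}\label{lem-sqrt}
If $\bs{A}$ and $\bs{B}$ are symmetric positive semidefinite matrices of the
same size, then $\|\bs{A}^{1/2}\bs{B}^{1/2}-\bs{A}\|\le\|\bs{B}-\bs{A}\|$.
\end{lemma}

\begin{proof}
Take orthonormal bases with $\bs{A}\bs{u}_i=\alpha_i^2\bs{u}_i$ and
$\bs{B}\bs{v}_j=\beta_j^2\bs{v}_j$, where $\alpha_i,\beta_j\ge0$. Any matrix
satisfies $\|\bs{M}\|^2=\sum_{i,j}(\bs{u}_i^T\bs{M}\bs{v}_j)^2$. For the two
matrices to be compared, $\bs{u}_i^T\bs{M}\bs{v}_j$ equals respectively
\[
\alpha_i(\beta_j-\alpha_i)\,\bs{u}_i^T\bs{v}_j\qquad\text{and}\qquad
(\alpha_i+\beta_j)(\beta_j-\alpha_i)\,\bs{u}_i^T\bs{v}_j.\qedhere
\]
\end{proof}

\section{Derivation of the mean of $\hat B_p(N)$}\label{sec-mean}

In \eqref{eq-r2}, both $T_N$ and $W(\bs{I},\bs{\Delta})$ have zero mean by
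Lemma~\ref{lem-orth}. The same lemma gives
\[
\E{\Delta_{ab}\Delta_{cd}}=\frac1{N^2}\sum_{n,m=1}^N
(R_{ac}R_{bd}+R_{ad}R_{bc}),\qquad \bs{R}=\bs{R}(n-m).
\]
Thus the pair $(n,m)$ contributes $2\tr(\bs{R}\bs{R}^T)/N^2$ to
$\E{(\tr\bs{\Delta})^2}$, and $[(\tr\bs{R})^2+\tr(\bs{R}^2)]/N^2$ to
$\E{\tr(\bs{\Delta}^2)}$. Consequently
\[
\E{\hat B_p}=p(p+2)-\frac2{N^2}\sum_{n,m=1}^Nf(\bs{R}(n-m))+O(N^{-7/6}).
\]
Grouping the terms according to $\tau=|n-m|$ proves \eqref{eq-mean}. Note that
the double sum is $O(N)$, because $|f(\bs{R})|\le C\|\bs{R}\|^2$.

\section{Derivation of the variance of $\hat B_p(N)$}\label{sec-var}

Apply Lemma~\ref{lem-orth} to $H_{aabb}(\bs{u})H_{ccdd}(\bs{v})$. Among the 24
permutations, 8 match the two positions of $a$ either with both positions of $c$
or with both positions of $d$. They give $R_{ac}^2R_{bd}^2$ or
$R_{ad}^2R_{bc}^2$. The other 16 give $R_{ac}R_{ad}R_{bc}R_{bd}$. Summing over
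$a,b,c,d$, we get
\begin{equation}\label{eq-hh}
\E{h(\bs{u})h(\bs{v})}=8\big(\tr(\bs{R}\bs{R}^T)\big)^2
+16\tr\big((\bs{R}\bs{R}^T)^2\big)=8g(\bs{R}).
\end{equation}
It follows that
\begin{equation}\label{eq-sigma}
\sigma_N^2:=N\Var{T_N}=8\sum_{|\tau|<N}\Big(1-\frac{|\tau|}N\Big)g(\bs{R}(\tau)).
\end{equation}
Since $0\le g(\bs{R}(\tau))\le C\|\bs{R}(\tau)\|^2$, the sequence $\sigma_N^2$
has a finite limit $\sigma^2\ge8p(p+2)$. Finally, by \eqref{eq-r1},
\[
|\Var{\hat B_p}-\Var{T_N}|\le2\|T_N\|_{L^2}\|r_1\|_{L^2}+\|r_1\|_{L^2}^2
=O(N^{-4/3}),
\]
which proves \eqref{eq-var}.

\section{Asymptotic normality of $\hat B_p(N)$}\label{sec-clt}

Reduction to independent blocks is an idea of Bernstein \cite{Bern27}, and
approximating a Gaussian process by one of finite memory, driven by the same
noise, is also classical (see e.g.\ \cite{Berm92}). Lemma~\ref{lem-sqrt} lets us
do both at once on the finite covariance matrix, with no gaps between blocks and
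no spectral representation.

\begin{proposition}\label{prop-clt}
$\sqrt N\,T_N$ converges in law to $\mathcal N(0,\sigma^2)$.
\end{proposition}

\begin{proof}
Let $\bs{\Sigma}$ be the $Np\times Np$ covariance matrix of the stacked sample,
made of the $p\times p$ submatrices $\bs{\Sigma}_{nm}=\bs{R}(n-m)$. Fix $L\ge1$
and cut $\{1,\dots,N\}$ into consecutive blocks of length $L$, the last one
possibly shorter. Let $\bs{\Sigma}'_{nm}=\bs{\Sigma}_{nm}$ if $n$ and $m$ lie in
the same block, and $\bs{\Sigma}'_{nm}=0$ otherwise. The matrix $\bs{\Sigma}'$
is positive semidefinite. There are at most $N/L$ cuts, and each separates at
most $|\tau|$ pairs with $n-m=\tau$. Hence
\begin{equation}\label{eq-cut}
\|\bs{\Sigma}'-\bs{\Sigma}\|^2\le N\varepsilon_L,\qquad
\varepsilon_L=\sum_{\tau\in\mathbb Z}\min\Big(1,\frac{|\tau|}L\Big)\|\bs{R}(\tau)\|^2,
\end{equation}
and $\varepsilon_L\to0$ as $L\to\infty$ by dominated convergence.

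Using one standard Gaussian vector $\bs{\xi}$, realize the sample as
$\bs{\Sigma}^{1/2}\bs{\xi}$, and define a second sample
$\bs{x}'(1),\dots,\bs{x}'(N)$ as $(\bs{\Sigma}')^{1/2}\bs{\xi}$. Their
cross-covariance is $\bs{K}=\bs{\Sigma}^{1/2}(\bs{\Sigma}')^{1/2}$. Let
$T_N'=\frac1N\sum_nh(\bs{x}'(n))$. Then $NT_N'$ is a sum of
$\lfloor N/L\rfloor$ independent copies of $LT_L$, plus fewer than $L$ terms
$h(\bs{x}'(n))$. By the central limit theorem for i.i.d.\ variables,
$\sqrt N\,T_N'$ converges in law to $\mathcal N(0,\sigma_L^2)$.

Each $\bs{x}'(n)$ has law $\mathcal N_p(0,\bs{I})$, so \eqref{eq-hh} applies
both within and across the two samples:
\[
\E{(T_N-T_N')^2}=\frac8{N^2}
\big[\Gamma(\bs{\Sigma})+\Gamma(\bs{\Sigma}')-2\Gamma(\bs{K})\big],
\qquad\Gamma(\bs{M})=\sum_{n,m}g(\bs{M}_{nm}).
\]
The entries of $\bs{\Sigma}$, $\bs{\Sigma}'$ and $\bs{K}$ are correlations, and
lie in $[-1,1]$. On matrices with such entries, the homogeneous quartic $g$
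satisfies
$|g(\bs{A})-g(\bs{B})|\le C(\|\bs{A}\|+\|\bs{B}\|)\|\bs{A}-\bs{B}\|$.
Let $\bs{M}$ be either $\bs{\Sigma}'$ or $\bs{K}$. By Lemma~\ref{lem-sqrt},
\[
\|\bs{M}-\bs{\Sigma}\|\le\|\bs{\Sigma}'-\bs{\Sigma}\|\le\|\bs{\Sigma}\|
\le\sqrt{N\Omega},
\]
so the Cauchy--Schwarz inequality and \eqref{eq-cut} give
\[
|\Gamma(\bs{M})-\Gamma(\bs{\Sigma})|
\le C(\|\bs{M}\|+\|\bs{\Sigma}\|)\,\|\bs{M}-\bs{\Sigma}\|
\le 3CN\sqrt{\Omega\,\varepsilon_L}.
\]
Thus $N\E{(T_N-T_N')^2}\le C\varepsilon_L^{1/2}$ for all $N$ and $L$. For every
real $t$, we conclude that
\[
\limsup_{N\to\infty}\big|\E{e^{it\sqrt NT_N}}-e^{-t^2\sigma^2/2}\big|
\le C|t|\,\varepsilon_L^{1/4}+\big|e^{-t^2\sigma_L^2/2}-e^{-t^2\sigma^2/2}\big|,
\]
and the right side tends to zero as $L\to\infty$.
\end{proof}

By \eqref{eq-r1}, $\sqrt N(\hat B_p-p(p+2))$ has the same limit law. With or
without their error terms, the right sides of \eqref{eq-mean} and \eqref{eq-var}
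equal $p(p+2)+O(1/N)$ and $\sigma^2/N+o(1/N)$, where $\sigma^2>0$. Slutsky's
lemma completes the proof of Theorem~\ref{th-main}.

\section{Mean and variance in the scalar case $(p=1)$}\label{sec-scalar}

Here $f(R)=3R^2$ and $g(R)=3R^4$, and the theorem reduces to
\cite[eqs.~(31)--(32)]{ElboMC21}:
\begin{align*}
\E{\hat B_1}&=3-\frac6N-\frac{12}{N^2}\sum_{\tau=1}^{N-1}(N-\tau)
\frac{S(\tau)^2}{S^2}+o\Big(\frac1N\Big),\\
\Var{\hat B_1}&=\frac{24}N+\frac{48}{N^2}\sum_{\tau=1}^{N-1}(N-\tau)
\frac{S(\tau)^4}{S^4}+o\Big(\frac1N\Big).
\end{align*}

\section{Mean and variance in the bivariate case $(p=2)$}\label{sec-biv}

Let $d=\det\bs{S}$. For a given delay $\tau$, put
\begin{gather*}
e=\det\bs{S}(\tau),\qquad w=S_{12}(\tau)-S_{21}(\tau),\\
t=S_{22}S_{11}(\tau)+S_{11}S_{22}(\tau)-S_{12}\big(S_{12}(\tau)+S_{21}(\tau)\big).
\end{gather*}
Then $\bs{R}=\bs{R}(\tau)$ satisfies $\tr\bs{R}=t/d$, $\det\bs{R}=e/d$ and
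$\det(\bs{R}-\bs{R}^T)=w^2/d$. For any $2\times2$ matrix,
\[
\tr(\bs{A}^2)=(\tr\bs{A})^2-2\det\bs{A},\qquad
\tr(\bs{A}\bs{A}^T)=\tr(\bs{A}^2)+\det(\bs{A}-\bs{A}^T).
\]
Substituting in $f$ and $g$, we obtain
\begin{align*}
\E{\hat B_2}&=8-\frac{16}N-\frac4{N^2}\sum_{\tau=1}^{N-1}(N-\tau)
\frac{Q_1(\tau)}{d^2}+o\Big(\frac1N\Big),\\
\Var{\hat B_2}&=\frac{64}N+\frac{16}{N^2}\sum_{\tau=1}^{N-1}(N-\tau)
\frac{Q_2(\tau)}{d^4}+o\Big(\frac1N\Big),
\end{align*}
with
\begin{equation}\label{eq-Q}
\boxed{Q_1=3t^2-4de+dw^2,\qquad Q_2=3(t^2-2de+dw^2)^2-4d^2e^2.}
\end{equation}

\begin{remark}
The polynomials printed in \cite[eqs.~(34) and (36)]{ElboMC21} differ from
\eqref{eq-Q}. They need correction, since they conflict with the invariance of
$\hat B_2$ under invertible linear maps.

The printed $Q_1$ exceeds ours by
$3\big(S_{22}S_{11}(\tau)-S_{11}S_{22}(\tau)\big)^2$. Take $\bs{S}=\bs{I}$,
$\bs{S}(1)=\operatorname{diag}(\rho,0)$ with $0<\rho\le1/2$, and
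$\bs{S}(\tau)=0$ for $\tau\ge2$. The printed $Q_1(1)$ is $6\rho^2$, but it
becomes $3\rho^2$ once the data are rotated by $45^\circ$. Formula \eqref{eq-Q}
gives $3\rho^2$ in both cases. As for the printed $Q_2$, it contains terms of
degree 6 in the covariances, such as $S_{11}^2S_{12}^2S_{11}(\tau)S_{22}(\tau)$,
whereas scale invariance requires degree 8.
\end{remark}

\section{Particular case: time embedding of a scalar process}\label{sec-embed}

Let $x_a(n)=y(n\delta+a)$ for $1\le a\le p$, where $\delta$ is a positive
integer and $y$ is a zero-mean stationary Gaussian process with covariances
$C_j=\E{y(k)y(k-j)}$. Then $S_{ab}(\tau)=C_{\tau\delta+a-b}$. Inserting these
Toeplitz matrices in Theorem~\ref{th-main} gives the mean and variance for every
embedding dimension.

For $p=2$, write $\gamma_i=C_{\tau\delta+i}$, $s=\gamma_1+\gamma_{-1}$ and
$v=\gamma_1\gamma_{-1}$. Then
\[
d=C_0^2-C_1^2,\qquad e=\gamma_0^2-v,\qquad w^2=s^2-4v,\qquad
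t=2C_0\gamma_0-C_1s,
\]
and \eqref{eq-Q} becomes
\begin{align}
Q_1&=(s^2+8\gamma_0^2)C_0^2-12\gamma_0s\,C_0C_1+(2s^2+4\gamma_0^2)C_1^2,
\label{eq-q1}\\
Q_2&=3\big[(2e+s^2)C_0^2-4\gamma_0s\,C_0C_1+2(\gamma_0^2+v)C_1^2\big]^2
-4d^2e^2.\label{eq-q2}
\end{align}
These are exactly the polynomials $q_1$ and $q_2$ of
\cite[eqs.~(39)--(40)]{ElboMC21}. The first agreement is immediate, and the
second is checked in the appendix.

\section{Concluding remarks}

Identity \eqref{eq-exact} separates the two effects of time dependence on
Mardia's kurtosis. The fluctuations come from the Hermite average of degree 4,
which is why the variance involves fourth powers of the correlations. The bias
is minus the mean of a quadratic form in the covariance error, which is why it
involves their squares. Neither calculation becomes longer as $p$ grows, and
each delay requires only a few products of $p\times p$ matrices. Like the
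formulas of \cite{ElboMC21}, ours involve the true covariances $\bs{S}(\tau)$;
the effect of estimating them is not studied here.

\section{Appendix: expansion for the bivariate embedding}

Expand \eqref{eq-q2} in powers of $C_0$ and $C_1$, using $e=\gamma_0^2-v$ and
$s^2(s^2-4v)=(\gamma_1^2-\gamma_{-1}^2)^2$. The five coefficients are
\begin{align*}
C_0^4:&\quad 3(2e+s^2)^2-4e^2
 =8e^2+3(\gamma_1^2-\gamma_{-1}^2)^2+12\gamma_0^2s^2,\\
C_0^3C_1:&\quad -24\gamma_0s\,(2e+s^2)
 =-24\gamma_0s\,(2\gamma_0^2+\gamma_1^2+\gamma_{-1}^2),\\
C_0^2C_1^2:&\quad 48\gamma_0^2s^2+12(2e+s^2)(\gamma_0^2+v)+8e^2\\
 &\qquad=4\big[8\gamma_0^4+3(5\gamma_0^2+v)s^2-4v(\gamma_0^2+v)\big],\\
C_0C_1^3:&\quad -48\gamma_0s\,(\gamma_0^2+v),\\
C_1^4:&\quad 12(\gamma_0^2+v)^2-4e^2=8(\gamma_0^4+4\gamma_0^2v+v^2).
\end{align*}
They coincide with those of $q_2$ in \cite[eq.~(40)]{ElboMC21}.

\end{document}
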